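# Measuring Mutual Information by Classification Accuracy under Zipf's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoding studies report classification accuracy, but the quantity one would like to compare across brain regions is the mutual information $I$ between stimulus and response. Zheng and Benjamini showed that when the classes are sampled at random, the average Bayes error determines $I$ in a high-dimensional Gaussian limit. That limit is a hypothesis about an unknown distribution, and without it their formula can be wrong by any amount.

We show that the hypothesis can be replaced by a choice that the analyst controls: the class frequencies. Suppose the $j$th class has frequency proportional to $1/j$. Then for every joint distribution, as the number of classes grows, Bayes accuracy divided by chance accuracy converges to a number between $I$ and $I+1$. Randomizing the frequencies gives an exact formula for $I$, in which a misspecified classifier loses exactly its Kullback–Leibler mismatch. We then characterize all designs whose accuracy ranks distributions by mutual information. They are precisely those which asymptotically agree with this randomized Zipf design. For equal frequencies, we find the exact range of $I$ compatible with the entire accuracy curve, and show that its width is unbounded.

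## 1 Introduction

A common way to ask what a brain region knows about a stimulus is to train a classifier to identify the stimulus from the region's activity [2]. The resulting accuracy depends on the number and choice of classes, so it is hard to compare across experiments. Coutanche et al. [3] proposed, on empirical grounds, the correction

$$\text{decoding strength}=\frac{\text{accuracy}-\text{chance}}{\text{chance}}.$$

The mutual information $I=I(X;Y)$ between stimulus $X$ and response $Y$ needs no such correction. It is also additive over independent systems, which makes it suitable for measuring redundancy. One would therefore like to convert accuracy into information.

The classical conversions are inequalities. Fano's inequality and the information in the confusion matrix [4, 5] bound the information about the class label from below, and there are bounds in the other direction [6, 7]. Exact formulas are available if one changes what is measured. The cross-entropy of a probabilistic classifier recovers $I$ as the number of classes grows [8]. Any Kullback–Leibler divergence is an integral of binary Bayes risks [9], but for $I$ that formula concerns a different task: distinguishing matched pairs from shuffled pairs.

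Zheng and Benjamini [1] obtained a formula for the identification task itself. They drew $k$ stimuli at random, treated them as equally likely classes, and showed that the average Bayes error satisfies

$$e_{ABE,k}\approx\pi_k(\sqrt{2I}),\qquad \pi_k(c)=1-\int\phi(z-c)\Phi(z)^{k-1}dz, \tag{1}$$

under assumptions which include asymptotic normality of the log-likelihoods. Here $\phi$ and $\Phi$ are the standard normal density and distribution function. Inverting (1) gives their estimator $\hat I_{HD}$. They noted that the assumptions are hard to check, left misspecified classifiers to future work, and observed that decoding strength had no theoretical justification.

### 1.1 Our contributions

We determine when an average Bayes error measures mutual information for *all* joint distributions. The answer depends only on the class frequencies. Information is in nats throughout.

Under Zipf's law, where the frequencies are proportional to $1,\frac12,\dots,\frac1k$, we prove that

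$$I\ \le\ \lim_{k\to\infty}\frac{\text{average Bayes accuracy}}{\text{chance}}\ \le\ I+1$$

(Theorem 1). Thus decoding strength, computed with Zipf weights, is the mutual information to within one nat. This concerns a single use of an arbitrary channel, and both constants are sharp.

If instead the frequencies are proportional to the reciprocals of independent uniform variables, then

$$(\text{average Bayes accuracy}-\text{chance})\cdot\log k\ \longrightarrow\ I$$

(Theorem 2). The same theorem gives the exact loss from misspecification.

There is essentially no other exact design. Theorem 3 gives a necessary and sufficient condition for accuracy even to *order* distributions by their information. The condition forces both Zipf's law and the distribution of the random fluctuations around it.

Theorem 4 shows how much is lost with equal frequencies. The accuracies for all $k$ together confine $I$ to an explicit interval, and every point of the interval occurs. Its width can be of order $\log I$, even when the accuracies have the form (1) exactly.

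These results need no new experiment, since balanced data can be reweighted. Theorem 5 gives an estimator which keeps the fixed-$k$ guarantee of $\hat I_{HD}$ and is also consistent, as $k\to\infty$, for every joint distribution.

Several ingredients have precedents.

- For i.i.d. nonnegative $L_j$, finiteness of $\mathbf E\sup_j L_j/j$ is classically equivalent to an $L\log L$ condition (Marcinkiewicz and Zygmund; Burkholder [10]). Lemma 1 is a sharp additive form of that fact.
- Selecting the largest ratio of a likelihood to a Poisson arrival time is the Poisson functional representation of Li and El Gamal [11], which Li and Anantharam [12] developed for one-shot coding. We use the reciprocal arrival times as class frequencies.
- The representation of accuracies as moments is due to Zheng, Achanta and Benjamini [13]. The convexity argument for the lower endpoint in Theorem 4 is close to one in Zheng's thesis [14].
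- The upper endpoint turns out to be the functional information of channel simulation, whose logarithmic distance from $I$ is known [11, 15, 16].

Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. Proofs are in the appendix.

## 2 Theory

### 2.1 Setting

Let $(X,Y)$ take values in standard Borel spaces. Our only standing assumption is $I<\infty$. The joint distribution then has a density $\ell(x,y)$ with respect to $P_X\otimes P_Y$. Write $\Lambda=\ell(X,Y)$, so that $I=\mathbf E\log\Lambda$.

A *design* is a possibly random probability vector $w_1\ge w_2\ge\cdots$. Independently of it, we draw i.i.d. *exemplars* $X_1,X_2,\dots\sim P_X$. Class $j$ is presented with probability $w_j$ and produces a response from $P_{Y|X=X_j}$. The classifier may use the frequencies and the exemplars.

Let $Y'\sim P_Y$ be independent of everything else, and put $L_j=\ell(X_j,Y')$. Given $Y'$, the $L_j$ are i.i.d. with mean one. We have the change of measure $\mathbf E[L_1g(L_1)]=\mathbf Eg(\Lambda)$, where a product with $L_1=0$ is read as zero.

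Given the frequencies and exemplars, a rule $h$ is correct with probability $\sum_jw_j\int_{\{h=j\}}\ell(X_j,y)\,dP_Y(y)$. Its average accuracy is therefore $\mathbf E[w_{h(Y')}L_{h(Y')}]$. The *average Bayes accuracy* and the *chance accuracy* are

$$A=\mathbf E\max_jw_jL_j,\qquad C=\mathbf Ew_1. \tag{2}$$

Chance is the best accuracy possible without seeing the response. For $k$ equal frequencies, $A=1-e_{ABE,k}$ and $C=1/k$.

### 2.2 Universality results

The *Zipf design* has $w_j=1/(jH_k)$ for $j\le k$, where $H_k=\sum_{j\le k}1/j$. Its ratio of accuracy to chance is $R_k=\mathbf E\max_{j\le k}L_j/j$.

To see why this ratio should be near $I$, suppose that class $j$ is presented. Roughly speaking, it is identified when its likelihood ratio $\Lambda$ exceeds $j$. Summing the weights $1/j$ over $j\le\Lambda$ gives about $\log\Lambda$. The following lemma makes this precise.

**Lemma 1.** *Let $L,L_1,L_2,\dots$ be i.i.d. and nonnegative, with $\mathbf EL=1$ and $D=\mathbf EL\log L<\infty$. For every $k$,*

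$$D-\mathbf E[L\log(1+L/k)]\ \le\ \mathbf E\max_{j\le k}\frac{L_j}{j}\ \le\ \min\big\{D+1,\ \mathbf E[(1+L)\log(1+L)]\big\}.$$

**Theorem 1.** *For every joint distribution and every $k$,*

$$I-\mathbf E\log(1+\Lambda/k)\ \le\ R_k\ \le\ I+\min\{1,\ 2\,\mathbf E\Lambda^{-1/2}\}.$$

*In particular, $R_k$ increases to a limit $R$ with $I\le R\le I+1$. The infimum and supremum of $R-I$ over joint distributions are $0$ and $1$.*

To remove the last nat, draw independent uniform variables $U_1,\dots,U_k$ on $(0,1)$. Take the frequencies proportional to $1/U_1,\dots,1/U_k$, sorted in decreasing order. We call this the *random Zipf design* and write $C_k$ for its chance accuracy.

We also allow an imperfect classifier. Let $f(x,y)\ge0$ be a score with $0<\int f(x,y)\,dP_X(x)<\infty$ for every $y$. The classifier picks the first class maximizing $w_jf(X_j,y)$. Rescaling $f$ by a function of $y$ does not change its decisions, so we take the integral to be one. Define

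$$\Delta_f=\mathbf E\log\frac{\ell(X,Y)}{f(X,Y)}\ \ge 0.$$

This is the average Kullback–Leibler divergence between the true posterior of $X$ and the posterior implied by $f$. It is the mismatch cost studied in neural coding by Latham and Nirenberg [17].

**Theorem 2.** *Let $A_k^f$ be the average accuracy of the score $f$ under the random Zipf design. If $\Delta_f<\infty$, then*

$$\lim_{k\to\infty}(A_k^f-C_k)\log k=I-\Delta_f.$$

*For the Bayes rule, the limit is $I$.*

### 2.3 Uniqueness of the design

Suppose that some nondecreasing function of the average Bayes accuracy, which may depend on the design, converges to $I$ for every distribution. Then the accuracy must eventually favor the more informative of any two distributions. This weak requirement already determines the design.

Call a joint distribution *finite* if $X$ and $Y$ take finitely many values.

**Theorem 3.** *Consider a sequence of designs $w^{(n)}$ with $b_n=\mathbf Ew^{(n)}_2>0$. Let $A^{(n)}(P)$ and $C^{(n)}$ be the accuracies (2). The following are equivalent.*

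*(i) For any finite $P,P'$ with $I(P)<I(P')$, we have $A^{(n)}(P)<A^{(n)}(P')$ for all large $n$.*

*(ii) For every finite $P$, $\ (A^{(n)}(P)-C^{(n)})/b_n\to I(P)$.*

*(iii) For every $m\ge1$ and every continuous $g$ on $[0,1]^m$, writing $w=w^{(n)}$,*

$$\frac1{b_n}\mathbf E\Big[w_{m+1}\,g\Big(\frac{w_{m+1}}{w_1},\dots,\frac{w_{m+1}}{w_m}\Big)\Big]\ \longrightarrow\ \frac1m\,\mathbf E\,g(U_{(1)},\dots,U_{(m)}). \tag{3}$$

*Here $U_{(1)}\le\dots\le U_{(m)}$ are uniform order statistics, and the event $w_{m+1}=0$ contributes zero.*

The random Zipf design satisfies (i) by Theorem 2, so it satisfies all three conditions. Taking $g=1$ gives $\mathbf Ew_{m+1}/\mathbf Ew_2\to1/m$, which is Zipf's law. Taking $m=1$ excludes all deterministic frequencies, and also equal frequencies with a random number of classes. Since the harmonic series diverges, no single design satisfies (3) exactly, so a limit is unavoidable.

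### 2.4 Equal frequencies

Let $a_k=1-e_{ABE,k}$ be the average Bayes accuracy with $k$ equal frequencies. Let $q_y$ be the quantile function of $\ell(X_1,y)$, and put $q=\mathbf Eq_Y$. These are nondecreasing probability densities on $(0,1)$. By (2),

$$a_k=\int_0^1u^{k-1}q(u)\,du.$$

So the curve $(a_k)_{k\ge1}$ and the density $q$ determine each other. Define

$$I_-=\int_0^1q\log q,\qquad I_+=\sum_{k\ge2}\frac{a_k}{k-1}-1.$$

**Theorem 4.** *Fix the accuracy curve of any joint distribution. The set of values of $I$ among distributions with that curve is exactly $[I_-,I_+]$. All these values occur within a family of distributions that share a Bayes rule and have identical confusion matrices for every set of exemplars. Moreover,*

$$I_+-I_-\le\log(1+I_+),$$

*and equality is attained for every value of $I_+\ge0$.*

Thus even perfect knowledge of all balanced confusion matrices does not determine $I$ to within a bounded error. The single number $R$ does.

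### 2.5 Estimator

Suppose that the data are collected as in [1], with $k\ge2$ random exemplars and $r\ge1$ test responses $Y_{i1},\dots,Y_{ir}$ for exemplar $i$. Training data are independent of the test responses given the exemplars.

Given a $k$-class design, assign its frequencies to the exemplars in uniformly random order, and call the resulting vector $v$. Let $h_v$ be the trained classifier with prior $v$. The reweighted test accuracy is

$$\hat A=\frac1r\sum_{i=1}^k\sum_{s=1}^r\mathbf E_v\big[v_i\,\mathbf 1\{h_v(Y_{is})=i\}\big].$$

For the random Zipf design, we calibrate against the Gaussian limit. With independent standard normal $N_j$, set

$$g_k(\iota)=\mathbf E\max_{j\le k}w_j\exp(\sqrt{2\iota}\,N_j-\iota).$$

This is a continuous increasing bijection from $[0,\infty)$ to $[C_k,1)$. Our estimator is

$$\hat I_Z=g_k^{-1}(\hat A),$$

with the value $0$ if $\hat A<C_k$ and $\infty$ if $\hat A=1$.

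**Theorem 5.**

*(a) For every $k$-class design and every classifier, $\Pr[\hat A\ge A+\epsilon]\le e^{-k\epsilon^2}$. For the Bayes rule, the same bound holds for $\Pr[\hat A\le A-\epsilon]$.*

*(b) With the Bayes rule, $\hat I_Z\to I$ in probability as $k\to\infty$, for every joint distribution.*

*(c) Suppose a sequence of distributions has $I\to\iota<\infty$ and $e_{ABE,m}\to\pi_m(\sqrt{2\iota})$ for every $m$, as in Theorem 1 of [1]. Then for each fixed $k$, its random Zipf accuracies satisfy $g_k^{-1}(A)\to\iota$.*

Part (c) holds even when $\iota>\log k$. By part (a) and Theorem 1, under the deterministic Zipf design,

$$H_k\hat A-1-H_k\sqrt{\log(1/\alpha)/k}$$

is a level $1-\alpha$ lower confidence bound for $I$, whatever the classifier.

## 3 Examples

**A channel with lapses.** Let $X$ be uniform on $N$ symbols. With probability $\theta$ the response equals $X$, and otherwise it is blank. Then

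$$I=\theta\log N,\qquad R=1-\theta+\theta\,\frac{N\log N}{N-1},\qquad e_{ABE,2}=\frac{1-\theta}2+\frac\theta{2N}.$$

The table gives population values computed from these formulas.

| $N$ | $\theta$ | $I$ | $R$ ($k\to\infty$) | $I_{HD}$ ($k=2$) |
|---|---|---|---|---|
| $2$ | $1$ | 0.69 | 1.39 | 0.45 |
| $10^2$ | $1$ | 4.61 | 4.65 | 6.63 |
| $10^4$ | $1/2$ | 4.61 | 5.11 | 0.45 |
| $10^4$ | $1$ | 9.21 | 9.21 | 15.14 |

Letting $k\to\infty$ does not repair $I_{HD}$. Here $ka_k\le N$, whereas $k(1-\pi_k(c))\to\infty$ for every $c>0$. Hence $I_{HD}\to0$.

**Many informative coordinates.** Let $(X,Y)$ consist of $d$ independent copies of any dependent pair. Then $\mathbf E\Lambda^{-1/2}=\beta^d$, where $\beta<1$ is the value of $\mathbf E\sqrt{L_1}$ for one copy. So $I$ grows linearly in $d$, while $0\le R-I\le2\beta^d$.

**The Gaussian curve.** Zheng and Benjamini suggested checking their assumptions by verifying that $\hat I_{HD}$ does not vary with $k$. Suppose this check is passed perfectly, so that $e_{ABE,k}=\pi_k(c)$ for all $k$, with $c=\sqrt{2\iota}$. Then $q$ equals

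$$q^c(u)=\exp\big(c\,\Phi^{-1}(u)-c^2/2\big).$$

Hence $I_-=\iota$. By the normal tail expansion, as $\iota\to\infty$,

$$I_+=-\mathbf E\log\Phi(-N_1-c)-1=\iota+\tfrac12\log(4\pi\iota/e)+o(1).$$

The check therefore certifies that $I\ge\iota$, but it allows an arbitrarily large underestimate.

## 4 Discussion

Zipf weighting removes all assumptions about dimension, normality and independence of coordinates. It also puts differences of accuracies on the scale of information. For two regions with responses $Y^{(1)}$ and $Y^{(2)}$, three applications of Theorem 2 give the redundancy $I(X;Y^{(1)})+I(X;Y^{(2)})-I(X;Y^{(1)},Y^{(2)})$.

Three requirements remain.

- The exemplars must be sampled from the stimulus distribution.
- The classifier must be good, or else one measures $I-\Delta_f$ in place of $I$.
- Outside the regime of [1], there must be many classes. Theorem 1 bounds the shortfall by $\log(1+\mathbf E\Lambda/k)$, and $R_k$ never exceeds $H_k$. A ceiling of logarithmic order applies to every distribution-free lower confidence bound [18].

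Our results describe what classification errors can measure. We do not claim that $\hat I_Z$ is more efficient than estimators which use predicted probabilities. We have not proved a rate in Theorem 2 or tested the estimator on recorded data.

Finally, our justification of decoding strength applies only after reweighting. With equal frequencies, accuracy divided by chance increases to $\int\operatorname{ess\,sup}_x\ell(x,y)\,dP_Y(y)$. This is the exponential of the maximal leakage [19], which can be infinite when $I$ is arbitrarily small.

## 5 Appendix

Throughout, $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit-rate Poisson process, independent of the other variables. We use the following standard facts.

- $\mathbf E[1/\Gamma_{m+1}]=1/m$.
- The vector $(\Gamma_1,\dots,\Gamma_m)/\Gamma_{m+1}$ is distributed as uniform order statistics and is independent of $\Gamma_{m+1}$.
- The Mecke formula [20]: for a Poisson process $\eta$ with diffuse intensity $\mu$, and $\psi\ge0$, we have $\mathbf E\sum_{z\in\eta}\psi(z,\eta\setminus\{z\})=\int\mathbf E\psi(z,\eta)\,d\mu(z)$.
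- Frullani's integral: $\int_0^\infty(e^{-au}-e^{-bu})\,du/u=\log(b/a)$ for $a,b>0$.

By the second fact, the random Zipf design can be realized as

$$w_j=\frac1{\Gamma_jS_k},\qquad S_k=\sum_{j\le k}\frac1{\Gamma_j}. \tag{4}$$

### 5.1 The Zipf design

**Proof of Lemma 1.** *Lower bound.* Let $L^*$ have the size-biased law of $L$, so that $\mathbf Eg(L^*)=\mathbf E[Lg(L)]$. For $t>0$, put $n_t(x)=\#\{j\le k:x\ge jt\}$. By independence,

$$\Pr\Big[\max_{j\le k}L_j/j\ge t\Big]=1-\prod_{j\le k}\big(1-\Pr[L\ge jt]\big)\ \ge\ 1-e^{-\mathbf En_t(L)}.$$

Since $n_t(0)=0$, we have $\mathbf En_t(L)=\mathbf E[n_t(L^*)/L^*]$. By Jensen's inequality, the right side is at least $\mathbf E[1-e^{-n_t(L^*)/L^*}]$.

Fix $x>0$. For $j\le k$, we have $n_t(x)\ge j$ exactly when $t\le x/j$. Using $x(e^{1/x}-1)\ge1$,

$$\int_0^\infty\big(1-e^{-n_t(x)/x}\big)dt=\sum_{j\le k}\frac xj\big(e^{-(j-1)/x}-e^{-j/x}\big)\ \ge\ \sum_{j\le k}\frac{e^{-j/x}}j.$$

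The last sum, extended over all $j\ge1$, equals $-\log(1-e^{-1/x})\ge\log x$. The terms with $j>k$ total at most

$$\int_k^\infty\frac{e^{-s/x}}s\,ds\le\int_k^\infty\frac{ds}{s(1+s/x)}=\log(1+x/k).$$

Setting $x=L^*$ and taking expectations proves the lower bound.

*Upper bound.* Let $M=\sup_{j\ge1}L_j/\Gamma_{j+1}$. Since $\mathbf E[1/\Gamma_{j+1}]=1/j$, conditioning on the $L_j$ gives $\mathbf E\sup_jL_j/j\le\mathbf EM$.

Given $\Gamma_1=s$, the number of $j$ with $L_j/\Gamma_{j+1}>1/u$ is Poisson with mean $\mathbf E(uL-s)_+$. Put $m(a)=a+\mathbf E(L-a)_+$ and substitute $s=ua$ to obtain

$$\Pr[M\le1/u]=\int_0^\infty e^{-s-\mathbf E(uL-s)_+}ds=u\int_0^\infty e^{-um(a)}da.$$

Also $1=u\int_0^\infty e^{-ua}da$. By Tonelli's theorem and Frullani's integral,

$$\mathbf EM=\int_0^\infty\Pr[M>1/u]\,\frac{du}{u^2}=\int_0^\infty\log\frac{m(a)}a\,da.$$

We now apply $\log(m/a)\le\log(b/a)+(m-b)/b$ with two choices of $b$.

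First take $b=\max(1,a)$. Then $\int_0^\infty\log(b/a)\,da=1$. The difference $m-b$ equals $\mathbf E(a-L)_+$ for $a<1$ and $\mathbf E(L-a)_+$ for $a\ge1$. It is nonnegative and $b\ge a$, so

$$\mathbf EM\le1+\int_0^\infty\frac{m-b}a\,da=1+\mathbf E[L\log L-L+1]=1+D.$$

Next take $b=1+a$. Since $\int_0^\infty[\log(1+1/a)-1/(1+a)]\,da=1$,

$$\mathbf EM\le1+\mathbf E\int_0^L\frac{L-a}{1+a}\,da=\mathbf E[(1+L)\log(1+L)].\qquad\Box$$

**Proof of Theorem 1.** Apply Lemma 1 conditionally on $Y'$, average, and change measure. Because $\log(1+x)\le\sqrt x$,

$$\mathbf E[(1+L_1)\log(1+L_1)]-I=\mathbf E\Big[\log(1+1/\Lambda)+\frac{\log(1+\Lambda)}\Lambda\Big]\le2\,\mathbf E\Lambda^{-1/2}.$$

This gives the stated bounds. The term $\mathbf E\log(1+\Lambda/k)$ tends to zero by dominated convergence.

If $X$ and $Y$ are independent, then $R=1$ and $I=0$. If $X=Y$ is uniform on $N$ symbols, then

$$R=\sum_{j\ge1}\frac{(1-1/N)^{j-1}}j=\frac{N\log N}{N-1},$$

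so $R-I\to0$ as $N\to\infty$. $\Box$

### 5.2 The random Zipf design

**Lemma 2.** *Let $(L,F),(L_1,F_1),\dots$ be i.i.d. nonnegative pairs with $\mathbf EL=\mathbf EF=1$. Suppose that*

$$K=1+\mathbf E[L\log L]+\mathbf E[L|\log F|]<\infty.$$

*Let $J_k$ be the first maximizer of $F_j/\Gamma_j$ over $j\le k$, and put $G_k=L_{J_k}/\Gamma_{J_k}-L_1/\Gamma_1$. Then*

$$\lim_k\mathbf EG_k=\lim_k\,(\log k)\,\mathbf E[G_k/S_k]=\mathbf E[L\log F].$$

*Moreover, $(\log k)\,\mathbf E|G_k/S_k|\le c_0K$ for a universal constant $c_0$.*

**Proof.** Since $\mathbf EF=1$, the finite values of $\Gamma_j/F_j$ form a unit-rate Poisson process. Their minimum is exponential with mean one and is attained at a unique index $J$. Thus $G_k$ eventually equals $G=L_J/\Gamma_J-L_1/\Gamma_1$.

Put $B=\sup_j\Gamma_j/j$. The strong law gives $B\ge1$ and $(\log k)/S_k\to1$ almost surely. Also $(\log k)/S_k\le H_k/S_k\le B$. Finally, $|G_k|\le G'+G''$, where

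$$G'=\sup_{j\ge2}\frac{L_j}{\Gamma_j},\qquad G''=\frac{L_1}{\Gamma_1}\mathbf 1\{J\ne1\}.$$

It therefore suffices to show that $\mathbf E[B(G'+G'')]\le c_0K$ and $\mathbf EG=\mathbf E[L\log F]$.

*The term $G'$.* Let $V=\sup_{j\ge2}(j-1)/\Gamma_j$. Both $\Gamma_j/j$ and $(j-1)/\Gamma_j$, the latter for $j\ge2$, are reverse martingales. Since $\Gamma_1$ has a third moment and $1/\Gamma_2$ has a moment of order $3/2$, Doob's inequality gives the same moments for $B$ and $V$ respectively. So $\mathbf E[BV]<\infty$ by Hölder's inequality. Now $G'\le V\sup_{j\ge2}L_j/(j-1)$, and Lemma 1 gives

$$\mathbf E[BG']\le\mathbf E[BV]\,(1+\mathbf EL\log L).$$

*The term $G''$.* Define

$$\tilde\Gamma_j=\Gamma_{j+1}-\Gamma_1,\qquad \tilde B=\sup_j\tilde\Gamma_j/j,\qquad \tilde M=\sup_jF_{j+1}/\tilde\Gamma_j.$$

The pair $(\tilde B,\tilde M)$ is independent of $(\Gamma_1,L_1,F_1)$. We have $B\le\Gamma_1+\tilde B$, and $J\neq1$ implies $\Gamma_1>F_1/\tilde M$. Integrate over $\Gamma_1$, using $\int_x^\infty e^{-s}ds/s\le1+\log^+(1/x)$. This gives

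$$\mathbf E[BG'']\le\mathbf E\Big[L_1\Big(1+\tilde B\,\big(1+\log^+\tilde M+|\log F_1|\big)\Big)\Big].$$

Here $\tilde B$ has the law of $B$, and $1/\tilde M$ is exponential with mean one. By independence and the Cauchy–Schwarz inequality, the right side is at most a universal multiple of $K$.

*The mean of $G$.* For $\epsilon>0$, put

$$G^\epsilon=\frac{L_J}{\Gamma_J}\mathbf 1\{\Gamma_J>\epsilon\}-\frac{L_1}{\Gamma_1}\mathbf 1\{\Gamma_1>\epsilon\}.$$

Then $|G^\epsilon|\le G'+G''$, and $G^\epsilon\to G$ as $\epsilon\to0$. A point inserted at time $t$ with mark $(L,F)$ is the maximizer with probability $e^{-t/F}$. It is the first arrival with probability $e^{-t}$. By the Mecke formula,

$$\mathbf EG^\epsilon=\mathbf E\Big[L\int_\epsilon^\infty\frac{e^{-t/F}-e^{-t}}t\,dt\Big].$$

The inner integrand has constant sign. So the inner integral is bounded in absolute value by $|\log F|$, and it tends to $\log F$. Dominated convergence completes the proof. $\Box$

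**Proof of Theorem 2.** Put $F_j=f(X_j,Y')$. By (4), $A_k^f=\mathbf E[w_{J_k}L_{J_k}]$ and $C_k=\mathbf E[w_1L_1]$. Hence

$$A_k^f-C_k=\mathbf E[G_k/S_k].$$

Since the divergences $I$ and $\Delta_f$ are finite, both $\log\Lambda$ and $\log(\Lambda/f(X,Y))$ are integrable. Therefore $\mathbf E[L_1|\log F_1|]=\mathbf E|\log f(X,Y)|<\infty$.

Lemma 2 applies conditionally on $Y'$, with an integrable $K=K(Y')$. By dominated convergence, the limit is $\mathbf E\log f(X,Y)=I-\Delta_f$. $\Box$

### 5.3 Uniqueness

Let $\nu$ be a finitely supported law on $[0,\infty)$, and let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. with law $\nu$. For $r\in[0,1]^m$, define

$$h_m^\nu(r)=\mathbf E\Big(\xi_{m+1}-\max_{j\le m}\frac{\xi_j}{r_j}\Big)_+,$$

with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. This function is continuous. If the largest support point $x_*$ has mass $p$, then

$$0\le h_m^\nu\le x_*(1-p)^m, \tag{5}$$

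because the integrand vanishes when any of $\xi_1,\dots,\xi_m$ equals $x_*$.

Let $\Omega_m=\{0\le r_1\le\dots\le r_m\le1\}$. The key step is that these functions separate sequences of measures.

**Lemma 3.** *Let $\sigma_m$ be signed measures on $\Omega_m$ with uniformly bounded total variation. Suppose that $\sum_m\int h_m^\nu\,d\sigma_m=0$ for every finitely supported $\nu$ with rational masses. Then every $\sigma_m$ is zero.*

**Proof.** Otherwise, let $m$ be the least index with $\sigma_m\ne0$. Take $\nu=(1-z)\delta_1+z\nu'$, where $z$ is rational and $\nu'$ is a finitely supported law on $[0,1]$ with rational masses. Then $h_l^\nu\le z^l$ for every $l$. Uniformly in $r$,

$$h_m^\nu(r)=z^m\,\mathbf E\Big(1-\max_{j\le m}\xi'_j/r_j\Big)_++O(z^{m+1}),$$

where the $\xi'_j$ are i.i.d. with law $\nu'$.

Let $\tilde\sigma$ be the average of $\sigma_m$ over coordinate permutations. For $x\in[0,\infty)^m$, define the symmetric function

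$$\Psi(x)=\int\Big(1-\max_jx_j/r_j\Big)_+d\tilde\sigma(r).$$

Divide the hypothesis by $z^m$ and let $z\to0$. This gives $\mathbf E\Psi(\xi'_1,\dots,\xi'_m)=0$.

Fix $x\in[0,1]^m$ and take $\nu'=\sum_ip_i\delta_{x_i}$. The last expectation is a homogeneous polynomial in $(p_1,\dots,p_m)$ which vanishes at every rational probability vector. It is therefore the zero polynomial. Its coefficient of $p_1\cdots p_m$ is $m!\,\Psi(x)$, so $\Psi(x)=0$. Also $\Psi(x)=0$ trivially if some $x_j>1$.

Now put $E_x=\{r\in[0,1]^m:r_j>x_j\text{ whenever }x_j>0\}$. For every $\tau>0$,

$$0=\Psi(\tau x)=\int_0^1\tilde\sigma(E_{\tau x/s})\,ds=\tau\int_\tau^\infty\tilde\sigma(E_{ux})\,\frac{du}{u^2}.$$

So $\tilde\sigma(E_{ux})=0$ for almost every $u$. By right-continuity in $u$, we get $\tilde\sigma(E_x)=0$.

The sets $E_x$ are closed under intersection, include the whole cube, and generate its Borel sets. Hence $\tilde\sigma=0$. Sorting the coordinates maps $\tilde\sigma$ to $\sigma_m$, so $\sigma_m=0$, a contradiction. $\Box$

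**Proof of Theorem 3.** Let $\mu_m^n$ and $\mu_m^*$ be the measures on $\Omega_m$ defined by the left and right sides of (3). All have mass at most one, and those with $m=1$ have mass exactly one. Telescoping the running maximum gives

$$\sup_jw_j\xi_j-w_1\xi_1=\sum_{m\ge1}\Big(w_{m+1}\xi_{m+1}-\max_{j\le m}w_j\xi_j\Big)_+. \tag{6}$$

For finite $P$, let $\nu_y$ be the law of $\ell(X_1,y)$. By (2) and (6),

$$\frac{A^{(n)}(P)-C^{(n)}}{b_n}=\sum_yP_Y(y)\sum_m\int h_m^{\nu_y}\,d\mu_m^n. \tag{7}$$

Next apply (6) to the unnormalized weights $1/\Gamma_j$ and take expectations. The right side is evaluated by the first two Poisson facts. The left side is evaluated by Lemma 2 with $L=F=\xi/\mathbf E\xi$ and monotone convergence. We obtain

$$\sum_m\int h_m^\nu\,d\mu_m^*=\mathbf E[\xi\log\xi]-\mathbf E\xi\log\mathbf E\xi. \tag{8}$$

This also holds trivially for $\nu=\delta_0$.

*(iii) implies (ii).* By (5), we may pass to the limit term by term in (7). By (8), the limit is $I(P)$.

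*(ii) implies (i).* This holds because $C^{(n)}$ and $b_n$ do not depend on $P$.

*(i) implies (iii).* Let $P_0$ be the law of a uniform bit observed without noise, and put

$$\gamma_n=\frac{A^{(n)}(P_0)-C^{(n)}}{\log2}=\frac1{\log2}\sum_{j\ge2}2^{1-j}\,\mathbf Ew^{(n)}_j.$$

Then $b_n/2\le\gamma_n\log2\le b_n$.

Replacing the response by a blank with probability $1-\theta$ multiplies both $I$ and $A^{(n)}-C^{(n)}$ by $\theta$. Given $s>0$, choose $\theta,\theta_0\in(0,1]$ with $\theta s=\theta_0\log2$. Apply (i) to the correspondingly blanked versions of $P$ and $P_0$. It shows that $(A^{(n)}(P)-C^{(n)})/\gamma_n$ is eventually below $s$ if $I(P)<s$, and eventually above $s$ if $I(P)>s$. The ratio is nonnegative, so

$$\big(A^{(n)}(P)-C^{(n)}\big)/\gamma_n\to I(P). \tag{9}$$

By compactness, any subsequence has a further subsequence along which $\gamma_n/b_n\to\kappa>0$ and $\mu_m^n\to\mu_m$ weakly for every $m$.

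Let $\nu$ have mean one and rational masses. Write it as the empirical law of numbers $t_0,\dots,t_{N-1}$. The finite distribution $P(x,y)=t_{(y-x)\bmod N}/N^2$ has $\nu_y=\nu$ for every $y$. By (5) and (7)–(9),

$$\sum_m\int h_m^\nu\,d(\mu_m-\kappa\mu_m^*)=0.$$

Rescaling $\xi$ removes the restriction on the mean. Lemma 3 now gives $\mu_m=\kappa\mu_m^*$ for all $m$. Comparing masses at $m=1$ gives $\kappa=1$. Every subsequential limit is therefore $(\mu_m^*)$, which proves (iii). $\Box$

### 5.4 Equal frequencies

**Proof of Theorem 4.** *Bounds.* We have $I=\mathbf E\int q_Y\log q_Y$, so Jensen's inequality gives $I\ge I_-$.

For $t\in[0,1)$, let $e_t$ be the uniform density on $(t,1)$. Put $s(u)=-\log(1-u)$. Then

$$\int e_t\log e_t=s(t)=\int s\,e_t-1. \tag{10}$$

Every nondecreasing density on $(0,1)$ is a mixture of the $e_t$, by decomposition into its level sets. Convexity and (10) give $\int q_y\log q_y\le\int s\,q_y-1$. Average over $y$ and expand $s(u)=\sum_{m\ge1}u^m/m$ to obtain

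$$I\le\int s\,q-1=I_+.$$

*Width.* For $0\le\lambda<1$, compare $q$ with the density $(1-\lambda)(1-u)^{-\lambda}$. Nonnegativity of the Kullback–Leibler divergence gives

$$I_-\ge\lambda(1+I_+)+\log(1-\lambda).$$

In particular, $I_+<\infty$. Choosing $1-\lambda=1/(1+I_+)$ gives the stated bound. Equality holds when $q$ is this comparison density, and the construction below realizes such a $q$.

*Attainment.* Write $q=\mathbf Ee_T$ for a random $T\in[0,1)$. Given $T$, draw $U$ from $e_T$. Independently draw $X$ uniformly from $[0,1)$, and set $W=(X+U)\bmod1$. Then $W$ is uniform and independent of $T$. Using an independent coin, let the response be $(W,T)$ with probability $\theta$, and $W$ alone otherwise.

In the two cases, the likelihood ratio is $e_T((W-x)\bmod1)$ and $q((W-x)\bmod1)$ respectively. The average quantile function is therefore $q$ for every $\theta$. By (10),

$$I=\theta I_++(1-\theta)I_-.$$

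In both cases, choosing the exemplar with the largest value of $(W-X_j)\bmod1$ is a Bayes rule. This rule uses only $W$, so its confusion matrix does not depend on $\theta$. $\Box$

### 5.5 The estimator

We first check the stated properties of $g_k$. It is continuous because the lognormal variables depend continuously on $\iota$ in mean. Increasing $\iota$ amounts to multiplying them by independent lognormal factors of mean one. Each class then has positive conditional probability of attaining the maximum, so Jensen's inequality is strict and $g_k$ is strictly increasing. Finally, $g_k(0)=C_k$ and $g_k\le1$. Choosing the largest $N_j$ shows that $g_k(\iota)\ge1-\pi_k(\sqrt{2\iota})\to1$.

**Proof of Theorem 5.** *(a)* We have $\mathbf Ev_i=1/k$. Given the exemplars and the training data, $\hat A$ is a sum of $kr$ independent terms in $[0,1/(kr)]$. Its conditional mean is at most

$$\bar A(X_1,\dots,X_k)=\mathbf E_v\int\max_iv_i\,\ell(X_i,y)\,dP_Y(y),$$

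with equality for the Bayes rule. Also $\mathbf E\bar A=A$.

Deleting the $i$th term from the maximum lowers $\bar A$ by an amount in $[0,1/k]$. So changing one exemplar changes $\bar A$ by at most $1/k$. The moment generating function forms of Hoeffding's and McDiarmid's inequalities give, for $\lambda>0$,

$$\mathbf Ee^{\lambda(\hat A-A)}\le\exp\Big(\frac{\lambda^2}{8kr}+\frac{\lambda^2}{8k}\Big)\le e^{\lambda^2/(4k)}.$$

For the Bayes rule this also holds for $\lambda<0$. Markov's inequality with $|\lambda|=2k\epsilon$ proves (a).

*(b)* By (a) and Theorem 2, $(\hat A-C_k)\log k\to I$ in probability. Lemma 2, with $L=F=\exp(\sqrt{2\iota}N_1-\iota)$, gives $(g_k(\iota)-C_k)\log k\to\iota$ for every $\iota\ge0$. So with probability tending to one, $\hat A<g_k(\iota)$ if $\iota>I$, and $\hat A>g_k(\iota)$ if $\iota<I$. Monotonicity of $g_k$ proves (b).

*(c)* Put $c=\sqrt{2\iota}$. Along the sequence, the moments of $q$ converge to those of the density $q^c$ of Section 3. The distribution functions therefore converge. They are convex and their limit is differentiable, so $q\to q^c$ pointwise on $(0,1)$. Scheffé's lemma gives $\|q-q^c\|_1\to0$, and Fatou's lemma gives $\liminf I_-\ge\iota$. Consequently,

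$$0\le\mathbf E\int q_Y\log(q_Y/q)=I-I_-\to0.$$

By Pinsker's inequality, $\mathbf E\|q_Y-q^c\|_1\to0$.

Realize $L_j$ as $q_{Y'}(U_j)$, and the lognormal variables as $q^c(U_j)$, with the same independent uniform variables $U_j$. Since $\sum_jw_j=1$,

$$|A-g_k(\iota)|\le\mathbf E\sum_jw_j\,|q_{Y'}(U_j)-q^c(U_j)|=\mathbf E\|q_Y-q^c\|_1\to0.$$

Continuity of $g_k^{-1}$ completes the proof. $\Box$
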